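# Perfect tempering with a known normalising constant: sharp bounds on the running time

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the perfect tempering algorithm of Møller and Nicholls (1999), normalising constants serve only to tune the pseudo-prior. We determine what can be gained when the constant of the target is known. Our samplers use the transitions as a black box, and must be exact for every scheme with the given constant. For a uniformly ergodic tempering process, a rule which counts visits to the top level and to the atom is exact without domination. Its running time has a tail of order $t^{-1/2}$, and we prove that no sampler which follows one path has a smaller upper asymptotic constant. For samplers which may restart from earlier states, and which do not assume reversibility, we find the infimum of this constant in closed form. When the black box returns upward proposals and Hastings ratios with known bounds, the least possible mean cost is exactly that of rejection, except in a zero-variance case. In an example with $N$ levels, one sampler asymptotically attains this exponentially large mean and yet usually stops after $N^2$ proposals.

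**Keywords:** Exact sampling; Extra head problem; Lower bounds; Normalising constant; Rejection sampling; Simulated sintering; Simulated tempering; Splitting.

## 1 Introduction

Møller and Nicholls (1999) join a target distribution to an atom by a sequence of tempering levels. They detect coalescence with a random walk built from upper bounds on Hastings ratios. Their method has two costs which ordinary tempering does not have. The walk is governed by worst-case ratios, so it can be slow when the tempering process is fast. Also, the output is a group of correlated states, possibly empty, and they warn that its first member need not follow the target.

They estimate the normalising constants in order to choose a pseudo-prior. Suppose the constant of the target were known exactly. How much better could one do?

There is then a very simple exact sampler. Give the atom and the top level equal equilibrium probability, start at the atom, and stop as soon as the top level has been visited as often as the atom. The state at that moment follows the target. No bound on Hastings ratios or on the mixing time is needed. The running time $T$ has a heavy tail, however, and our main results show that this cannot be avoided.

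The rule is not new. It belongs to the family of balancing rules of Bertoin and Le Jan (1992), Liggett (2002), Holroyd and Peres (2005) and Mörters and Redl (2016). The last three papers also give lower bounds involving the exponent $1/2$. Those bounds concern shifts which give the correct law to an entire two-sided path. They do not apply to a sampler, which has to get only one state right. Indeed, for a known finite chain this can be done in finite mean time (Lovász and Winkler, 1995). Our bounds concern the single output state, and come from the requirement of exactness for an unknown chain.

Asmussen et al. (1992) showed that exact sampling from an unknown chain requires some prior information. Algorithms are available when that information is a minorisation (Brooks et al., 2006; Lee et al., 2014), a drift condition (Flegal and Herbei, 2012), or a mixing bound on a finite space (Göbel et al., 2024). We know of no earlier sharp lower bound when it is the normalising constant.

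The idea behind our bounds is that the target might have mass which the sampler has not yet found. The sampler can exclude this only by checking that the mass it has found adds up to the known constant. Sampling therefore inherits the error of *estimating* that constant. We make this precise by tilting the transitions in two opposite directions, and hiding the mass lost under one tilt in a rarely entered branch. Two-sided comparisons are classical in sequential analysis (Hoeffding, 1960), and rare heavy states are a standard obstruction in sampling (Block and Polyanskiy, 2023).

Section 2.1 gives the setting and Section 2.2 analyses the counting rule. The three lower bounds, each with a matching construction, are (P2), (P3) and (P4) in Sections 2.3–2.5. Section 3 contains examples and a comparison with dominated tempering. Section 4 discusses the limits of the results.

## 2 Perfect simulation by counting

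### 2.1 Simulators and samplers

Each state $z\in\Omega$ has a level in $\{0,\ldots,N\}$. The atom $\mathbf 0$ is the only state on level $0$, and $\Omega^\star$ denotes level $N$. A *simulator* $P$ answers a *call* at $z$ with a fresh random pair $(z',w)$. Here $z'$ is a state and $w\ge0$ is a weight, with $w=0$ if $z'=\mathbf 0$. Put

$$Q(z,A)=\mathsf E_z[w\,\mathbb I_{z'\in A}],\qquad H=\sum_{t\ge0}Q^t(\mathbf 0,\cdot),\qquad c=H(\Omega^\star).$$

We consider only simulators with $H$ finite and $c>0$. The *target* is $G=H(\cdot\cap\Omega^\star)/c$. A scheme of Møller and Nicholls, with level distributions $H_n$ of mass $c_n$, where $c_0=1$, and pseudo-prior $(\pi_n)$, gives simulators of two kinds.

*Tempering processes.* Here $z'$ is the next state of a positive recurrent reversible Markov chain whose level changes by at most one per step, and $w=\mathbb I_{z'\ne\mathbf 0}$. Then $H$ is the mean occupation measure of a *tour* from $\mathbf 0$ back to $\mathbf 0$. It is therefore the invariant measure, scaled to give the atom mass one, and $c=\pi_Nc_N/\pi_0$. Fixed-level updates are allowed.

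*Ladders.* Here a call on level $n<N$ returns a state on level $n+1$, and a call on level $N$ returns $w=0$. Take the upward proposal $f_{n,n+1}$, and let $w$ be Hastings' ratio without the pseudo-prior, so that

$$H_n(dx)f_{n,n+1}(x,dx')\,w=H_{n+1}(dx')f_{n+1,n}(x',dx).$$

Then $H$ equals $H_n$ on level $n$, and $c=c_N$. For any ladder we write $c_n$ for the mass of level $n$.

A *sampler* makes calls at $\mathbf 0$ or at states returned earlier, and may use random numbers of its own. After $T$ calls it outputs one of the returned states. It is *exact* for $P$ if $T<\infty$ almost surely and the output follows $G$. Relative to a stated class of simulators, we impose:

> (C1) The sampler is given $c$, and is exact for every simulator in the class which has this constant.

The sampler has no list of the states in use. Formally, each level $1,\ldots,N$ contains a *spare* state which $P$ never produces, but which other simulators may produce.

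We measure running times at a *regular* simulator $P$, meaning that $w$ is bounded and $\sup_zQ^t(z,\Omega)\to0$. The convergence is then geometric. Uniformly ergodic tempering processes and ladders with bounded weights are regular, so the schemes of Møller and Nicholls are covered. The sampler may be designed with this particular $P$ in mind. Its *tail constant* at $P$ is

$$\mathcal A=\limsup_{t\to\infty}\sqrt{2\pi t}\,\Pr\{T>t\}.$$

Since $1-\mathsf Ee^{-\lambda T}=\lambda\int_0^\infty e^{-\lambda t}\Pr\{T>t\}\,dt$, we have

$$\mathcal A\ \ge\ \limsup_{\lambda\downarrow0}\sqrt{2/\lambda}\,\bigl(1-\mathsf Ee^{-\lambda T}\bigr).\tag{1}$$

### 2.2 The counting rule

A *batch* is a random measure $\Xi$ on finitely many states, generated using $C$ calls, with $\mathsf E\,\Xi=G$. For example, run one tour and give each visit to $\Omega^\star$ mass $1/c$. Let $W$ be the total mass of $\Xi$, so that $\mathsf EW=1$, and put

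$$\sigma^2=\operatorname{var}W,\qquad \kappa=\mathsf EC.$$

Divide $[0,W)$ into consecutive intervals with lengths equal to the masses in $\Xi$, in time order in the case of a tour. Let $x(y)$ be the state whose interval contains $y$. The counting rule is given in Figure 1.

```
draw y ~ U(0,1)
repeat
    draw an independent batch, with total mass W
    if y < W, return x(y)
    y ← y + 1 − W
```

*Figure 1: The counting rule. For tours with $c=1$ it returns the state described in Section 1.*

Let $X$ be the output, $\tau$ the number of batches used, and $S_k=W_1+\cdots+W_k$.

> (P1) The counting rule is exact, and
> $$\Pr\{\tau>k\}=\mathsf E(1-S_k/k)^+.\tag{2}$$
> If $\sigma$ and $\kappa$ are finite, then $\mathcal A\le\sigma\sqrt\kappa$, and $\Pr\{T>t\}\le\sigma\sqrt{2\kappa/t}+\kappa/t$ for all $t>0$.

We give a proof, since we need the details later. Let $U$ be the initial value of $y$, and let $Y_k=U+k-1-S_{k-1}$. Then $\tau\ge k$ exactly when $Y_2,\ldots,Y_k\ge1$. For an independent copy $S'$ of $S$, define

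$$\tau'(y)=\min\{j\ge0:\ y+S'_j-j<1\}.$$

Reverse the order of $W_1,\ldots,W_{k-1}$. The reversed walk falls by at most one per step, so it first goes below $1$ at a point of $[0,1)$, which is the range of $U$. Hence, on the event $\tau\ge k$, the variable $Y_k$ has density $\Pr\{\tau'(y)=k-1\}$ at $y>0$. Batch $k$ is independent of the past, and so

$$\Pr\{\tau=k,\ X\in A\}=\mathsf E\int_0^W\mathbb I_{x(y)\in A}\,\Pr\{\tau'(y)=k-1\}\,dy.\tag{3}$$

If $W$ is not constant, the centred walk $S'_j-j$ is unbounded below. If $W\equiv1$, then $\tau'(y)=0$ for $y<W$. In both cases summing Eq. (3) over $k$ gives $\mathsf E\,\Xi(A)=G(A)$, which proves exactness.

Next let $B_k=\max_{1\le j\le k}(S_j-j)\ge-1$, with $B_0=0$. The event $\tau>k$ is the event $B_k\le U-1$, so it has probability $\mathsf EB_k^-$. Splitting off the first step gives $\mathsf EB_k=\mathsf EW-1+\mathsf EB_{k-1}^+$. The identity of Kac (1954) for an integrable random walk states that

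$$\mathsf EB_k^+-\mathsf EB_{k-1}^+=\mathsf E(S_k-k)^+/k.$$

Therefore $\mathsf EB_k^-=\mathsf E(S_k-k)^-/k$, which is Eq. (2). It follows that

$$\Pr\{\tau>k\}\le\frac{\sigma}{2\sqrt k},\qquad \mathsf E(\tau\wedge k)\le1+\sigma\sqrt{k-1}.\tag{4}$$

The central limit theorem and uniform integrability also give $\sqrt{2\pi k}\Pr\{\tau>k\}\to\sigma$.

Finally,

$$\Pr\{T>t\}\le\Pr\{\tau>k\}+\Pr\Bigl\{\sum_{i\le\tau\wedge k}C_i>t\Bigr\}.$$

Taking $k=\lceil t/(2\kappa)\rceil$ and using Wald's identity and Markov's inequality gives the bound for all $t$.

For the tail constant take $k=\lfloor(1-2\epsilon)t/\kappa\rfloor$ and fix $b>0$. By Chebyshev's inequality, $\sum_{i\le k}(C_i\wedge b)$ exceeds $(1-\epsilon)t$ with probability $O(1/t)$. The sum $\sum_{i\le\tau\wedge k}(C_i-b)^+$ exceeds $\epsilon t$ with probability at most $(1+\sigma\sqrt k)\,\mathsf E(C-b)^+/(\epsilon t)$. Let $t\to\infty$, then $b\to\infty$, then $\epsilon\to0$. This proves (P1).

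*Remark:* Take tours with a pseudo-prior which makes all levels equally likely, so that $c=1$ and $\kappa=N+1$. By regeneration, $\sigma^2/\kappa$ is the asymptotic variance of $\mathbb I_{\Omega^\star}-\mathbb I_{\mathbf 0}$, whose equilibrium variance is $2/\kappa$. A spectral gap $\gamma$ therefore gives $\sigma^2\le4/\gamma$. The median of $T$ is then $O(N/\gamma)$, although the sampler does not know $\gamma$.

### 2.3 Samplers which follow one path

We first describe the *hidden branch* used in all our lower bounds. Let $P'$ be a simulator with constant $c'<c$ which does not use the spare states. Modify it so that each call at $\mathbf 0$, with probability $\eta$, enters a path of spare states leading to the top level. The old states of $\Omega^\star$ now have mass $(1-\eta)c'$. We give the top of the branch the remaining mass $c-(1-\eta)c'$.

For a ladder or a general simulator, this is done by choosing the weights on the branch. For a tempering process, let the chain move up and down the branch with probability $1/2$ each, and leave its top with probability $\eta/(c-(1-\eta)c')$. This is possible for small $\eta$, and preserves reversibility.

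Let $T_0$ be the number of calls at $\mathbf 0$. A run which never enters the branch must output an old state. If the sampler is exact for the modified simulator, then

$$\mathsf E'\bigl[(1-\eta)^{T_0};\ T<\infty\bigr]\le(1-\eta)c'/c,\tag{5}$$

where $\mathsf E'$ refers to a run on $P'$. If this holds for all small $\eta$, then

$$\Pr{}'\{T<\infty\}\le c'/c.\tag{6}$$

Say that a sampler *follows one path* if each call after the first is made at the state returned by the previous call.

> (P2) Let $P$ be a regular tempering process, and let $\sigma$ and $\kappa$ refer to its tours. Among samplers which follow one path and satisfy (C1) for tempering processes, the smallest tail constant is $\sigma\sqrt\kappa$. The counting rule attains it.

By (P1) we need only prove the lower bound, and we may assume $\sigma>0$. Regularity makes $M(\theta)=\mathsf Ee^{\theta W}$ finite near zero. For small $\theta>0$, consider the two laws for a tour which have densities $e^{\pm\theta W}/M(\pm\theta)$.

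We check that the negative tilt comes from a tempering process. Let $v(z)$ be the mean of $e^{-\theta J/c}$, where $J$ counts visits to $\Omega^\star$ by the chain started at $z$, including time zero, before it reaches $\mathbf 0$. Thus $v(\mathbf 0)=1$. Put $\bar v(z)=\mathsf E_zv(z')$ and

$$P'(z,dz')=P(z,dz')\,v(z')/\bar v(z).$$

This kernel is reversible with respect to $v\bar vH$. We have $\bar v(\mathbf 0)=M(-\theta)$, and $v(z)/\bar v(z)=\exp(-\theta\,\mathbb I_{z\in\Omega^\star}/c)$ for $z\ne\mathbf 0$. Multiplying along a tour gives the density $e^{-\theta W}/M(-\theta)$, as required. In particular, tours of $P'$ have finite mean length, and

$$c'/c=\mathsf E[We^{-\theta W}]/M(-\theta)=1-\sigma^2\theta+O(\theta^2).$$

Now let $\tau$ be the number of tours begun by the given sampler, and complete the last one. The stopped likelihood ratios $L_\pm=e^{\pm\theta S_\tau}/M(\pm\theta)^\tau$ satisfy $\mathsf EL_+\le1$ and, by Eq. (6), $\mathsf EL_-\le c'/c$. In their product the term $S_\tau$ cancels:

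$$\sqrt{L_+L_-}=e^{-\lambda\tau},\qquad \lambda=\tfrac12\log\{M(\theta)M(-\theta)\}\sim\tfrac12\sigma^2\theta^2.$$

The Cauchy–Schwarz inequality gives

$$1-\mathsf Ee^{-\lambda\tau}\ge1-\sqrt{c'/c}=(1+o(1))\,\sigma\sqrt{\lambda/2}.$$

By Eq. (1), $\tau$ has tail constant at least $\sigma$. If $\tau>k$, then $T$ exceeds the length of the first $k$ tours. Chebyshev's inequality therefore gives

$$\Pr\{T>(1-\epsilon)\kappa k\}\ge\Pr\{\tau>k\}-O(1/k)$$

for each $\epsilon>0$, and (P2) follows.

### 2.4 Samplers which may restart

A general sampler can concentrate its calls where they are most informative. Define

$$V(z)=\frac1c\sum_{t\ge0}Q^t(z,\Omega^\star).$$

Let $u(z)$ and $s(z)$ be the mean and standard deviation of $wV(z')$ for a call at $z$. Then $V(\mathbf 0)=1$ and $V=\mathbb I_{\Omega^\star}/c+u$. For regular $P$ these functions are bounded. Put

$$\Gamma=\int s(z)\,H(dz).$$

> (P3) Let $P$ be regular. Among samplers which satisfy (C1) for all simulators, the infimum of $\mathcal A$ is $\Gamma$. Every such sampler also satisfies
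> $$\liminf_{t\to\infty}\sqrt{t\log t}\,\Pr\{T>t\}\ge\Gamma/e,\tag{7}$$
> so $\mathsf E\sqrt T=\infty$ if $\Gamma>0$. If $P$ is a ladder, the same holds when (C1) is required only for ladders.

*Lower bounds.* Assume $\Gamma>0$. For a call at $z$ let $\xi=(wV(z')-u(z))/s(z)$, with $\xi=0$ if $s(z)=0$. Clip $\xi$ to $[-b,b]$, subtract the mean, and call the result $\psi$. Then $|\psi|\le2b$ and $\mathsf E_z\psi^2\le1$. By monotone convergence,

$$\Gamma_b=\int\mathsf E_z[\psi\,wV(z')]\,H(dz)\ \uparrow\ \Gamma\qquad(b\to\infty).$$

Fix $b$ with $\Gamma_b>0$. Let $P_\pm$ be obtained by multiplying the law of each call by $e^{\pm\theta\psi}/M_z(\pm\theta)$, where $M_z(\theta)=\mathsf E_ze^{\theta\psi}$. These densities lie between $e^{-4b\theta}$ and $e^{4b\theta}$, so $P_-$ is regular for small $\theta$. It is a ladder if $P$ is. Also, for all $\theta>0$,

$$0\le\log M_z(\pm\theta)\le\tfrac12\theta^2e^{2b\theta}.\tag{8}$$

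We estimate the constant $c_-$ of $P_-$. Let $d_\theta=QV-Q_-V$. Since $\psi$ is a nondecreasing function of $wV(z')$, we have $d_\theta\ge0$. Moreover $d_\theta(z)/\theta\to\mathsf E_z[\psi\,wV(z')]$ as $\theta\downarrow0$. Iterating the identity $V=\mathbb I_{\Omega^\star}/c+d_\theta+Q_-V$ from $\mathbf 0$ gives

$$1-c_-/c\ \ge\ \sum_{t\ge0}Q_-^td_\theta(\mathbf 0)\ \ge\ \sum_{t\ge0}e^{-4b\theta t}Q^td_\theta(\mathbf 0).$$

By Fatou's lemma,

$$1-c_-/c\ge(1+o(1))\,\Gamma_b\theta.\tag{9}$$

Let $L_\pm$ be the likelihood ratios of the complete run. The factors $e^{\pm\theta\psi}$ cancel call by call, wherever the sampler makes its calls. Hence $\sqrt{L_+L_-}\ge e^{-\lambda T}$ with $\lambda=\frac12\theta^2e^{2b\theta}$. Eq. (6) and the Cauchy–Schwarz inequality give $\mathsf Ee^{-\lambda T}\le\sqrt{c_-/c}$. By Eqs. (1) and (9), $\mathcal A\ge\Gamma_b$, and we let $b\to\infty$.

For Eq. (7), let $L$ be the likelihood ratio under $P_-$ of the run up to $t$ calls. By Eq. (8) and successive conditioning, $\mathsf EL^p\le\exp(\frac12tp^2\theta^2e^{2bp\theta})$ for $p>1$. If $F\in[0,1]$ is determined by this part of the run, Hölder's inequality gives

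$$\mathsf E_-F\le\exp\bigl(\tfrac12tp\theta^2e^{2bp\theta}\bigr)\,(\mathsf EF)^{1-1/p}.\tag{10}$$

Take $F=\mathbb I_{T>t}$, $p=\log t$ and $\theta=(t\log t)^{-1/2}$. By Eqs. (6) and (9), the left side is at least $(1+o(1))\Gamma_b\theta$. The exponential factor tends to $e^{1/2}$, and $\theta^{1/(p-1)}\to e^{-1/2}$. Thus $\Pr\{T>t\}\ge(1+o(1))\Gamma_b\theta/e$. Letting $b\to\infty$ proves Eq. (7).

*Upper bound.* We apply the counting rule to a *particle batch*. Start with one particle of weight one at $\mathbf 0$. Given a generation of particles $z_i$ with weights $\omega_i>0$, proceed as follows.

1. Add $\omega_i\delta_{z_i}/c$ to $\Xi$ for each $z_i\in\Omega^\star$.
2. Choose numbers $\nu_i>0$ and random integers $J_i\ge0$ with means $\nu_i$.
3. Make $J_i$ calls at $z_i$. Each answer $(z',w)$ with $w>0$ becomes a particle of the next generation, with weight $\omega_iw/\nu_i$.

For any simulator, generation $t$ has mean weighted measure $Q^t(\mathbf 0,\cdot)$. Hence $\mathsf E\,\Xi=G$.

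We choose $\nu_i=m\omega_i\alpha(z_i)$, where $m$ is large and $\alpha=s+\epsilon$. This is the allocation used to minimise variance in splitting (Webber et al., 2020). The functions $s$ and $u$ are those of $P$, set to zero where undefined. Since $\alpha$ is bounded, the mean cost $m\int\alpha\,dH$ is finite for every simulator, so (C1) holds.

To choose the $J_i$, sort the particles so that $\beta_i=u(z_i)/\alpha(z_i)$ is nonincreasing. With a fresh uniform $U$, set

$$J_1+\cdots+J_j=\lfloor\nu_1+\cdots+\nu_j+U\rfloor .$$

This is sorted systematic resampling (compare Kitagawa, 1996). Put $D=\sum_i(J_i-\nu_i)\beta_i$ and $\beta=\sup u/\alpha<\infty$. Summation by parts gives $|D|\le\beta$. Given the current generation we also have $\mathsf E|D|\le2\beta\sum_i\nu_i$, and so

$$\mathsf ED^2\le\beta^2\min\Bigl\{1,\ 2\sum_i\nu_i\Bigr\}.$$

Under $P$, the mass collected from earlier generations plus $\sum_i\omega_iV(z_i)$ is a martingale, which starts at $1$ and ends at $W$. Step 2 contributes the increment $D/m$. The mean of $\sum_i\nu_i$ is at most $m$ times a geometrically decreasing sequence, so these increments have total variance $O(m^{-2}\log m)$. In step 3, a call at $z$ contributes variance $s(z)^2/(m\alpha(z))^2$, and calls have mean measure $m\alpha H$. Therefore

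$$\sigma^2\le\Gamma/m+O(m^{-2}\log m),\qquad \kappa=m\{\Gamma+\epsilon H(\Omega)\}.$$

Apply (P1), let $m\to\infty$, and then let $\epsilon\to0$. This completes the proof of (P3).

### 2.5 Known bounds on Hastings' ratio

We now supply the information from which Møller and Nicholls build their dominating walk.

> (C2) The class in (C1) consists of the ladders with $w\le K_n$ for calls on level $n$, where $K_0,\ldots,K_{N-1}$ are given.

Put $K=K_0\cdots K_{N-1}$ and $a=c/K$. *Factorised rejection* climbs from $\mathbf 0$, survives each step with probability $w/K_n$, and starts again after a failure. A climb succeeds with probability $a$, and its endpoint then follows $G$. The mean numbers of calls on level $n$, and in total, are

$$R_n=c_nK_n\cdots K_{N-1}/c,\qquad R=\sum_{n<N}R_n .$$

Rejection makes no use of $c$. Nevertheless, its mean cannot be improved.

> (P4) Under (C1) and (C2), every sampler has $\mathsf ET\ge R$ at every ladder in the class with $\Gamma>0$.

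To prove this, suppose $\mathsf ET<\infty$, and let $T_n$ count calls on level $n$. We show that $\mathsf ET_n\ge R_n$. Since $T_n\ge1$, we may assume $R_n>1$.

The ladder $P_-$ of Section 2.4 obeys the same bounds as $P$. Attach a hidden branch which is entered with probability $\eta$ at each call on level $n$, and give it weights $K_n,\ldots,K_{N-1}$. Its top has mass $\eta cR_n(\theta)$, where $R_n(\theta)\to R_n$ as $\theta\downarrow0$. For small $\theta$ there is an $\eta\in(0,1)$ with

$$(1-\eta)c_-+\eta cR_n(\theta)=c,$$

and Eq. (9) shows that $\eta/\theta$ is bounded away from zero. The sampler is exact for the resulting ladder.

Put $F=1-(1-\eta)^{T_n}\mathbb I_{T\le t}$. The argument for Eq. (5) gives the first inequality below, and Markov's inequality gives the second:

$$\mathsf E_-F\ge\eta R_n(\theta),\qquad \mathsf EF\le\eta\,\mathsf ET_n+\mathsf ET/t.$$

Apply Eq. (10) with $t=\theta^{-3/2}$ and $p=\theta^{-1/4}$. As $\theta\downarrow0$, the exponential factor tends to one, $1/t=o(\eta)$, and $\eta^{-1/p}\to1$. Dividing by $\eta$ gives $R_n\le\mathsf ET_n$, as required.

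The constant is still useful, because the counting rule can be placed in front of rejection at little extra cost. Simply abandoning the rule after $k$ batches would bias the output, so we sample the missing part of $G$ instead.

Call $(x(y),y)$ a *tagged pair* when $(\Xi,y)$ has law $\Pr(d\Xi)\,\mathbb I_{0<y<W}\,dy/\mathsf EW$. One successful rejection climb yields a tagged pair, with at most $\mathsf E[WC]$ further calls on average, in each of the following cases.

*Tours of the associated tempering process.* Run the process from the rejection sample until it reaches $\mathbf 0$. By reversibility, this is the part of a tour before the tagged visit, read backwards. If it makes $j$ further visits to $\Omega^\star$, take $y$ uniform on the interval belonging to visit $j+1$.

*Particle batches on the ladder.* A particle's weight is the product of $w/\nu_i$ along its ancestry. Under the tagged law, the calls along this ancestry therefore have the law of a successful climb. The law of each vector $(J_i)$ is multiplied by $J_i/\nu_i$ for the tagged parent $i$, and the tagged child is uniform among its $J_i$ calls. Other calls are unchanged, and $y$ is uniform on the interval of the final tagged particle. This is the conditional particle construction of Andrieu et al. (2010).

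Now fix $k\ge1$ and run the counting rule for at most $k$ batches. If it has not stopped, repeat the following attempt. Draw a tagged pair $(x,y)$, use fresh batches to decide whether $\tau'(y)\ge k$, and output $x$ if so.

> (P5) When $c$ and the bounds in (C2) are given, this sampler is exact. It stops within its first $j\le k$ batches with probability at least $1-\sigma/(2\sqrt j)$, and
> $$\mathsf ET\le R+\mathsf E[WC]+2\kappa(1+\sigma\sqrt k).$$

Indeed, by Eq. (3) an attempt outputs a state in $A$ with probability $G(A)-\Pr\{\tau\le k,\ X\in A\}$. This is precisely the missing part of $G$, so the sampler is exact.

Attempts begin with probability $\Pr\{\tau>k\}$, and each succeeds with that same probability. Their mean number is thus at most one. Under the tagged law, $\tau'(y)+1$ has the law of $\tau$, again by Eq. (3). The stated bounds now follow from Eq. (4) and Wald's identity.

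*Remark:* Under the bounds in (C2), an upper bound $\bar c$ can replace $c$. Normalise batches by $\bar c$, so that $\mathsf EW=\mu=c/\bar c$. Eqs. (2) and (3) still hold. Let an attempt fail only when $\tau'(y)<k$ and an independent $\mu$-coin shows heads. It again outputs the missing part of $G$.

Given $a$-coins, Huber (2016) generates a $Ba$-coin in finite mean time whenever $B$ is known and $Ba\le1-\epsilon$ for a known $\epsilon>0$. We use rejection climbs and $B=K/\bar c$, enlarging $\bar c$ slightly if necessary. The first phase succeeds with probability at least $\mu-\sigma/(2\sqrt k)$.

Conversely, suppose $\bar c<K$ and a sampler is exact for all ladders obeying the bounds with constant at most $\bar c$. A hidden branch with $\eta\le\bar c/K$ raises the constant to $\bar c$. Eq. (5) then gives $\Pr\{T\le t\}\le\mu(1-\bar c/K)^{-t}$. So $\mu$ is asymptotically the largest possible probability of stopping within $o(K/\bar c)$ calls.

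## 3 Examples

### 3.1 Sintering

Suppose each upward move appends one variable, as in the radiocarbon example of Møller and Nicholls. On level $n$, the measure $VH$ is the marginal of $G$ on the first $n$ variables. The ratio $wV(z')/V(z)$ is the density of the next conditional distribution of $G$ with respect to the proposal. Hence

$$\Gamma=\sum_{n=0}^{N-1}\mathsf E_G\sqrt{\chi^2\bigl(G(\cdot\mid X_1,\ldots,X_n)\,\big\|\,f_{n,n+1}(\cdot\mid X_1,\ldots,X_n)\bigr)},$$

where $\chi^2$ is the chi-squared divergence. The case $\Gamma=0$, excluded in (P4), occurs only when the proposals are already the exact conditional distributions.

### 3.2 A ladder with independent weights

Let each call below the top return weight $1/2$ or $3/2$ with equal probability, and let the state record these weights. The sampler is given $c=1$ and $K_n=3/2$, but may not assume independence. We have

$$a=(2/3)^N,\qquad R=3(1/a-1),\qquad \Gamma=N/2 .$$

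Use particle batches with exactly $N$ calls on each level below the top, taking $\nu_i=N\omega_i/\sum_j\omega_j$. Then $C=N^2$, and $W$ is a product of $N$ independent sample means. Thus $\sigma^2=(1+1/(4N))^N-1\le e^{1/4}-1$. If $k=o(N^{-4}a^{-2})$ as $N\to\infty$, then (P5) gives

$$\mathsf ET=(1+o(1))R,\qquad \Pr\{T>jN^2\}\le0.27/\sqrt j\quad(1\le j\le k).$$

The mean is asymptotically optimal by (P4), and at least 73% of runs stop after $N^2$ calls.

The tail cannot be improved in order over this range, even under (C2). Tilt by $\psi=2(w-1)=\pm1$ below the top level. Then $c_-=(1-\frac12\tanh\theta)^N$, and a branch at $\mathbf 0$ with weights $3/2$ restores the constant with $\eta=O(Na\theta)$. Eq. (5) and the Cauchy–Schwarz inequality give, for every sampler satisfying (C1) and (C2),

$$\mathsf E\Bigl[\bigl(\sqrt{1-\eta}/\cosh\theta\bigr)^T\Bigr]\le\sqrt{c_-}.$$

Taking $Na\ll\theta\ll1/N$, we obtain

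$$1-\mathsf Ee^{-T/t}\ge(1+o(1))\frac{\Gamma}{\sqrt{2t}}\qquad\text{when } N^2\ll t\ll(Na)^{-2}.$$

The left side is the probability of overrunning an independent exponential deadline with mean $t$.

### 3.3 Comparison with dominated tempering

Let $q^D$ and $q^Z$ be the equilibrium level distributions of the dominating walk and the tempering process of Møller and Nicholls. For any pseudo-prior,

$$q^D_N/q^D_0=K\pi_N/\pi_0,\qquad q^Z_N/q^Z_0=c_N\pi_N/\pi_0,$$

so $q^D_0q^Z_N\le a$.

Their walk is monotone. If their backward simulation time is at most $t$, a stationary copy of the walk must therefore visit $0$ during $[-t,0]$. This has probability at most $(t+1)q^D_0$. A stationary forward run of length at most $t$ meets the top level with probability at most $(t+1)q^Z_N$.

So a run with forward length at most $t$ returns a nonempty group within $t$ updates with probability at most $(t+1)\sqrt a$. This holds for all pseudo-priors and fixed-level updates. In Section 3.2, dominated tempering thus needs at least of order $(3/2)^{N/2}$ updates for a fixed chance of any output, however well its constants are known.

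## 4 Discussion

### 4.1 Scope of the bounds

Our lower bounds concern black-box access. They do not cover samplers which exploit the analytic form of the target, or which are given a mixing bound. In (P2) the sampler sees the path but not the Hastings ratios. In (P3) it may restart but may not assume reversibility. In (P4) it sees only upward proposals and their ratios. We have not found the best constant when restarts and reversibility are used together.

The constant in (P2) is attained without tuning. The constant in (P3) is approached by batches tuned using $V$. As with the pseudo-prior, poor tuning affects only the running time. We do not know whether the infimum in (P3) is always attained, or whether the logarithm in Eq. (7) is necessary.

Exactness requires the value of $c$, or a certified upper bound together with the bounds in (C2). An estimate from a preliminary run is not enough. This restricts the algorithms in Bayesian applications, but the lower bounds apply equally to samplers which know less.

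### 4.2 Conclusions

Once the normalising constant is known, counting visits can replace domination, and the bias of the first visit to the target level can be removed. The median cost is then controlled by the actual behaviour of the tempering process. For ladders with $\Gamma>0$, the mean is still controlled by the worst case which the known bounds allow, and no sampler improves on factorised rejection.
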